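# Constructive Power of Implicit Models: Closed-Form Contractions for Linear and Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit model computes its output as the fixed point of an operator. Liu, Ding, Osher and Yin showed that every locally Lipschitz map, including the solution map of nondegenerate linear programs, is the fixed-point map of a *regular* operator: one that is Lipschitz in the input and a global contraction in the state. Their operator contains the target map, so evaluating it once requires solving the problem.

We show that a regular operator can be written down from the problem data alone. One barrier term, scaled by the current residual, turns a nonexpansive iteration into a global Euclidean contraction without moving the solution. For linear programming this gives a parameter-free operator, with cost linear in the size of the data, that is regular on all programs with unique primal and dual solutions. Each such program is also exactly equivalent to the unconstrained minimization of an explicit smooth, strongly convex function. The contraction extends to convex quadratic, second-order cone and semidefinite programs wherever the solution is Lipschitz stable.

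We also determine the limits of the approach. For $m$ linear inequalities with sharpness $\sigma$, the best worst-case contraction gap of a one-layer operator is $\Theta(\sigma^2/m)$, and gradient operators must lose a logarithmic factor. Purely local message passing on the primal–dual state cannot contract on all nondegenerate programs.

## 1. Introduction

An implicit model represents a map $x\mapsto\mathcal F(x)$ by an operator $\mathcal G$ with $\mathcal F(x)=\mathcal G(\mathcal F(x),x)$, and evaluates it by iterating $z_{t+1}=\mathcal G(z_t,x)$ [2]. Liu, Ding, Osher and Yin [1] proved that the fixed-point maps of regular operators are exactly the locally Lipschitz maps. They deduced that a regular operator solves a dense set of linear programs (LPs).

Their motivating example is $\mathcal G(z,x)=z-\eta(xz-1)$, which computes $1/x$ on $(0,1]$ without ever dividing. Their general construction is different:
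$$\mathcal G(z,x)=(1-\varepsilon(x))z+\varepsilon(x)\mathcal F(x).$$
For LP, this operator calls an LP solver. That leaves two questions. **(Q1)** *Can a regular operator be built cheaply from the problem data, without access to the solution map?* **(Q2)** *If so, how strongly can it contract?*

As far as we know, neither question has been addressed. First-order LP methods converge linearly [5, 6, 7], but this only controls the distance between an iterate and the solution. Regularity requires contraction between *every pair* of states. The closest contraction result for LP that we know [8] gives global nonexpansiveness, together with local contraction in a different norm under a spectral hypothesis. Appendix D discusses further related work. Our contributions are the following.

- **A closed-form construction.** We turn a nonexpansive iteration into a regular operator with the same solution, using only linear inequalities that the solution is known to satisfy. Without such prior information, we prove that no conversion is possible.
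- **The optimal modulus.** For linear inequalities we prove matching upper and lower bounds for one-layer operators, and we separate gradient operators from general ones.
- **Three applications.** We treat linear programs, conic programs and learned nonexpansive blocks. For LP the operator contracts on exactly the solvable instances with a unique primal–dual solution.

## 2. Main Results

Vector norms are Euclidean, matrix norms are spectral, and problem data carry the Frobenius norm. We write $r_+$ and $r_-$ for the entrywise positive and negative parts of $r$.

**An illustrative example.** The system $z_1\ge x_1$, $z_2\ge x_2$, $z_1+z_2\le x_1+x_2$ has the unique solution $z=x$. Write it as $Bz\le h$. The classical relaxation step $z\mapsto z-\eta B^\top(Bz-h)_+$, in the spirit of [3], converges linearly. However, on the open set where only the first inequality is violated, it leaves $z_2$ untouched, so it is not a contraction. Adding a fixed shrinkage term would make it one, but would move the fixed point.

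The remedy is to let *satisfied* inequalities push as well, with a force that vanishes together with the error. If $p$ is the size of the violation, we relax each inequality by $2p$ and give its logarithmic barrier the weight $p^2$. We now state this in general.

**Definition 2.1** (Regular operator [1, Definition 2.3]). An operator $\mathcal G:\mathbb R^N\times\mathbb X\to\mathbb R^N$ is *regular* if:

1. there is a constant $C$ with $\|\mathcal G(z,x)-\mathcal G(z,x')\|\le C(1+\|z\|)\|x-x'\|$ for all $z,x,x'$;
2. there is a continuous $\mu:\mathbb X\to(0,1)$ such that $\mathcal G(\cdot,x)$ is $\mu(x)$-Lipschitz on $\mathbb R^N$.

**Assumption 2.2.** For each $x\in\mathbb X$ we are given a residual map $R(\cdot,x):\mathbb R^N\to\mathbb R^k$, a matrix $L(x)\in\mathbb R^{N\times k}$ with $\|L\|\le1$, and an affine map $r=B(x)z-h(x)\in\mathbb R^m$. The rows $B_i^\top$ of $B$ have norm at most $1$. Writing $p=\|R\|$, we assume:

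- **(A1)** $\langle L(R(z)-R(z')),z-z'\rangle\ge\|R(z)-R(z')\|^2$ for all $z,z'$.
- **(A2)** $r_i(z)\le p(z)$ for all $i$ and $z$.
- **(A3)** $L,B,h$ are Lipschitz in $x$, $R(0,\cdot)$ is bounded, and $R$ satisfies the inequality in Definition 2.1(1).

The solutions of the problem are the zeros of $R$. By (A1), $z\mapsto z-LR(z)$ is a nonexpansive iteration. By (A2), every solution satisfies the known inequalities $Bz\le h$. Our operator is
$$\boxed{\ \mathcal G(z,x)=z-\frac12LR-\frac1{8m}\sum_{i=1}^m\frac{p^2}{2p-r_i}\,B_i\ }\tag{1}$$
where the sum is zero when $p=0$.

**Theorem 2.3** (Sufficiency). *Under Assumption 2.2, the operator (1) satisfies Definition 2.1(1), is nonexpansive in $z$, and fixes every zero of $R$. Suppose also that each $R(\cdot,x)$ has a zero $z_*(x)$, and that each point of $\mathbb X$ has a neighborhood on which, for some constant $C$ and all $z,z'$:*

- **(B1)** *$\|z-z'\|\le C\|R(z)-R(z')\|$ whenever $p(z),p(z')<1/C$;*
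- **(B2)** *$\|z\|\le C(1+p(z))$;*
- **(B3)** *$\|z\|\le C\|Bz\|$.*

*Then (1) is regular, with fixed-point map $z_*$.*

Conditions (B1) and (B2) say that the solution is stable and that the residual grows at infinity. Condition (B3) says that the known inequalities span the state space. The operator does not use the constant $C$.

Some prior information of this kind is indispensable. A *wrapper* is a deterministic procedure that, given $z\in\mathbb R^2$, evaluates $R$ at a bounded number of adaptively chosen points and returns a point $\mathcal G_R(z)$.

**Theorem 2.4** (Necessity). *For every wrapper there is a map $R:\mathbb R^2\to\mathbb R^2$ with a zero $z_*$, satisfying (A1) with $L=I$, (B1) and (B2), such that $\mathcal G_R$ is not a contraction with fixed point $z_*$.*

We turn to (Q2). Consider a feasible system $Bz\le h$ with $m$ rows and $\|B\|\le1$. Take $R=r_+$ and $L=B^\top$, so that $p=\|r_+\|$ and (A1), (A2) hold. Then (1) is a *one-layer operator*
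$$\mathcal G_\phi(z)=z-B^\top\phi(Bz-h)$$
with the activation
$$\phi^\circ_i(r)=\frac{(r_i)_+}{2}+\frac1{8m}\cdot\frac{p^2}{2p-r_i}.\tag{2}$$

**Definition 2.5.** The *sharpness* of the system is the largest $\sigma\le1$ such that $p(z)\ge\sigma\operatorname{dist}(z,\{Bz\le h\})$ for all $z$. It is positive by Hoffman's bound [4].

An arbitrary map $\phi:\mathbb R^m\to\mathbb R^m$ is *admissible* if, for every such system with a unique solution, $\mathcal G_\phi$ is nonexpansive and fixes that solution. Its *gap* $\gamma_\phi(\sigma)$ is the infimum of $1-\operatorname{Lip}(\mathcal G_\phi)$ over the systems with a unique solution and sharpness at least $\sigma$.

**Theorem 2.6** (Optimal modulus).

1. *The activation $\phi^\circ$ is admissible, and $\gamma_{\phi^\circ}(\sigma)\ge\dfrac{\sigma^2}{288m}$. Moreover, for every feasible system, every solution $z_*$ and every $z$,*
$$\|\mathcal G_{\phi^\circ}(z)-z_*\|^2\le\|z-z_*\|^2-\tfrac13p(z)^2.\tag{3}$$
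2. *If $m\ge4$ and $\sigma\le1/6$, every admissible activation has $\gamma_\phi(\sigma)\le\dfrac{720\,\sigma^2}{m}$.*

The activation $\phi^\circ$ is not a gradient. Requiring a gradient has a small but unavoidable cost. Define
$$\Phi(r)=p^2\left(\frac12+\frac1{30m}\sum_{i=1}^m\frac1{1+\ln(2-r_i/p)}\right),\qquad \Phi(r)=0\ \text{ if }p=0.\tag{4}$$

**Theorem 2.7** (Strongly convex energy).

1. *The function $E(z)=\Phi(Bz-h)$ is convex, has a $3$-Lipschitz gradient, and is nonnegative with zero set $\{Bz\le h\}$. If the solution is unique, $E$ is strongly convex on $\mathbb R^N$ with modulus*
$$\frac{\sigma^2}{540\,m\ln^2(14/\sigma)}.$$
2. *If $m\ge4$, every admissible activation that is the gradient of a $C^1$ function satisfies*
$$\int_0^{1/6}\gamma_\phi(\sigma)\,\frac{d\sigma}{\sigma^3}\le\frac{360}{m}.$$

Thus $\nabla\Phi/3$ achieves a gap of order $\sigma^2/(m\ln^2(1/\sigma))$. No gradient activation achieves order $\sigma^2/\ln(1/\sigma)$, even for fixed $m$. All four theorems are proved in Appendix A.

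**What does contraction provide?** Any two trajectories approach each other by a fixed factor at every step. The matrix $I-D_z\mathcal G$ used in implicit differentiation has an inverse of norm at most $1/(1-\mu(x))$ at every state where the derivative exists, including states far from equilibrium. These properties cost only a constant factor in the guaranteed convergence rate: by (3), the squared distance to the solution set shrinks by the factor $1-\sigma^2/3$, with no loss in $m$.

**Scope.** We do not claim a faster LP algorithm; restarted methods have a better dependence on sharpness [6]. The lower bounds in Theorems 2.6 and 2.7 concern one-layer operators on general inequality systems. They do not cover deeper operators.

## 3. Case Studies

In each case we identify the residual and the known inequalities, and then describe where the resulting operator is regular.

### 3.1. Case Study 1: Linear Programming

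As in [1, Appendix E], we use the standard form
$$\min\ c^\top y\quad\text{s.t. } Ay=b,\ y\ge0,\qquad x=(A,b,c),\quad A\in\mathbb R^{d\times n}.$$
The set $\mathbb X_{\rm sub}$ of [1] consists of the instances having a basis $J$ with
$$A_J^{-1}b>0,\qquad c_{J^c}-A_{J^c}^\top A_J^{-\top}c_J>0.$$
It is dense among the solvable instances [1]. By strict complementarity [20], it is exactly the set of instances whose primal and dual solutions are both unique.

**The operator.** A pair $z=(y,\lambda)$ is primal–dual optimal exactly when
$$Ay\le b,\quad -Ay\le-b,\quad -y\le0,\quad A^\top\lambda\le c,\quad c^\top y-b^\top\lambda\le0.\tag{5}$$
Write (5) as $B_0z\le h_0$, and divide it by $\nu=\|[B_0\ h_0]\|_F\ge1$ to obtain $Bz\le h$. Let $\mathcal G_{\rm LP}$ be $\mathcal G_{\phi^\circ}$ for this system. One evaluation takes $O(\operatorname{nnz}(A)+n+d)$ operations.

**Theorem 3.1.** *The operator $\mathcal G_{\rm LP}$ is regular on $\mathbb X_{\rm sub}$, and its fixed point is the primal–dual solution. On $\mathbb X_{\rm sub}$, that solution is also the minimizer of the smooth, strongly convex function $\Phi(Bz-h)$.*

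*On every other solvable LP, $\mathcal G_{\rm LP}$ is nonexpansive, its fixed points are exactly the optimal pairs, and the distance from its iterates to the optimal set decays geometrically.*

This is a constructive version of [1, Corollary 3.9], on the same set of instances. The primal solution is read off as a block of the state.

**Implicit graph networks.** Place $y_j$ and $c_j$ on the variable nodes, and $\lambda_i$ on the constraint nodes, of the bipartite graph of $A$. Once $\nu$ is computed, a step of $\mathcal G_{\rm LP}$ consists of message passing and two global sums, which give the duality gap and $p^2$. Global communication cannot be removed.

Call an operator on $(y,\lambda)$ *$\ell$-local* if its output at a node depends on $z$ and $c$ only through the nodes within distance $\ell$. Its dependence on $(A,b)$ may be arbitrary.

**Theorem 3.2.** *Let $\ell\ge1$, $d=\ell+1$ and $n=\ell+3$. Suppose an $\ell$-local operator is continuous in $c$ on $\mathbb X_{\rm sub}$ and fixes the primal–dual solution of each instance there. Then, on some instance in $\mathbb X_{\rm sub}$, it is not a contraction in any norm.*

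For example, this applies to any fixed number of steps of the primal–dual hybrid gradient method whose step sizes depend only on $A$ and $b$. Appendix B proves both theorems.

### 3.2. Case Study 2: Conic Programming

Fix a closed convex cone $K\subset\mathbb R^N$ with dual cone $K^*$. For data $x=(M,q)$ with $M+M^\top\succeq0$, consider the problem
$$z\in K,\qquad Mz+q\in K^*,\qquad z^\top(Mz+q)=0.\tag{6}$$
These are the optimality conditions of $\min\{\frac12y^\top Qy+c^\top y: Ay=b,\ y\in K_0\}$, with $Q\succeq0$, when
$$K=K_0\times\mathbb R^d,\qquad M=\begin{pmatrix}Q&-A^\top\\A&0\end{pmatrix},\qquad q=(c,-b).$$

Let $\mathbb X_{\rm st}$ be the set of data $(M,q)$ such that, for $q'$ near $q$, the problem $(M,q')$ has a unique solution that is Lipschitz in $q'$. This is Robinson's strong regularity [18]. For semidefinite programs it amounts to primal and dual nondegeneracy [19].

**The operator.** First divide the data by $\max(1,\|x\|_F)$, which does not change the solutions. Let $P_K$ be the projection onto $K$. Choose unit vectors $f_i\in K^*$ that span the linear hull of $K^*$, and unit vectors $g_j\in K$ that span the linear hull of $K$. Set
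$$e=z-P_K(z-Mz-q),\qquad R=\tfrac13\big(e,\,(q^\top z)_+\big),\qquad L=\tfrac13\,[\,I+M^\top\ \ q\,],$$
$$r=\tfrac13\big((-f_i^\top z)_i,\ (-g_j^\top(Mz+q))_j,\ q^\top z\big).$$
Let $\mathcal G_K$ be the resulting operator (1). It uses one projection and one product with each of $M$ and $M^\top$.

For orthants, second-order cones and semidefinite cones, the spanning vectors can be chosen with $O(1)$ nonzero entries. In the semidefinite case, take the matrices $e_ie_i^\top$ and $(e_i+e_j)(e_i+e_j)^\top/2$, where $e_i$ are the coordinate vectors.

**Theorem 3.3.** *The operator $\mathcal G_K$ is regular on $\mathbb X_{\rm st}$, and its fixed point solves (6).*

*Conversely, let $\mathbb X$ be a set of uniquely solvable instances that contains, with each $(M,q)$, all $(M,q')$ with $q'$ near $q$. If any regular operator has the solution map as its fixed-point map on $\mathbb X$, then $\mathbb X\subset\mathbb X_{\rm st}$.*

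On such sets, one closed formula therefore does everything that arbitrary regular operators can do. The proof is in Appendix C.

### 3.3. Case Study 3: Learned Nonexpansive Blocks

Appendix F of [1] asks for mechanisms that guarantee contraction with an input-dependent modulus. Theorem 2.3 supplies one for blocks with bounded outputs, such as images.

Let $\mathbb U$ be an open set of inputs and let $T:\mathbb R^N\times\mathbb U\to[0,1]^N$ be $C^1$, nonexpansive in $z$, and Lipschitz in $x$. With $\rho=\|z-T(z,x)\|$, define
$$\mathcal G_i(z,x)=\frac34z_i+\frac14T_i(z,x)+\frac1{32N}\cdot\frac{\rho^2}{2\rho+z_i}.\tag{7}$$
The last term is zero when $\rho=0$.

**Corollary 3.4.** *Let $\mathbb X$ be the set of inputs for which $I-D_zT$ is invertible at some fixed point of $T(\cdot,x)$. Then (7) is regular on $\mathbb X$ and has the same fixed point as $T$.*

The hypothesis is the usual one for implicit differentiation, and it concerns only the equilibrium. The conclusion holds at every state and needs no retraining. The proof is also in Appendix C.

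## 4. Conclusions

For linear and conic programs, a regular operator need not contain the answer. A barrier scaled by the residual gives a global contraction at the cost of an ordinary first-order step, on the whole set of Lipschitz stable instances. For inequality systems its gap is optimal among one-layer operators. We leave open whether a few additional layers can remove the factor $m$, and whether latent node states can replace global sums in graph networks.

## Appendix A. Proofs of main results

The barrier creates curvature in every direction. Because its weight depends on the state, it also creates a cross term. The weight $p^2$ is chosen so that this cross term is absorbed by the barrier's curvature together with (A1).

### A.1. Proof of sufficiency

On the convex set $\{(p,r):p\ge0,\ r\le p\}$, define $\psi(p,r)=p^2/(2p-r)$, with $\psi(0,r)=0$. For $p>0$, put $\theta=p/(2p-r)\in(0,1]$. Then
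$$\psi=p\theta,\qquad \partial_p\psi=2\theta(1-\theta),\qquad \partial_r\psi=\theta^2.\tag{8}$$
Hence $0\le\psi\le p$ and $\psi$ is Lipschitz. By (A1) and $\|L\|\le1$, the map $R$ is $1$-Lipschitz in $z$. So $\mathcal G$ is Lipschitz in $z$.

Fix $x$ and a line $\tau\mapsto z+\tau u$. Dots denote derivatives in $\tau$.

**Lemma A.1.** *At a point of the line where $p>0$ and $\dot R$ exists, put*
$$v=Bu,\qquad \theta_i=\frac{p}{2p-r_i},\qquad a=\|\dot R\|,\qquad s^2=\frac1m\sum_i\theta_i^2v_i^2.$$
*Then $\|\dot{\mathcal G}\|^2\le\|u\|^2-(a^2+s^2)/16$.*

*Proof.* Write $\mathcal G=z-V/2$, where $V=LR+\frac1{4m}\sum_i\psi(p,r_i)B_i$. By (8),
$$\dot V=L\dot R+\frac1{4m}\sum_i\big(2\theta_i(1-\theta_i)\dot p+\theta_i^2v_i\big)B_i.$$
We have $|\dot p|\le a$ and $\frac1m\sum_i\theta_i|v_i|\le s$. Also $\langle L\dot R,u\rangle\ge a^2$ by (A1), and $2\theta_i(1-\theta_i)\le\min(2\theta_i,\frac12)$. Therefore
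$$\langle\dot V,u\rangle\ge a^2-\tfrac12as+\tfrac14s^2,\qquad \|\dot V\|\le\tfrac98a+\tfrac14s.$$
It follows that
$$\|u\|^2-\|\dot{\mathcal G}\|^2=\langle\dot V,u\rangle-\tfrac14\|\dot V\|^2\ge\frac{175a^2-164as+60s^2}{256}\ge\frac{a^2+s^2}{16}.$$
The last step uses $164^2<4\cdot159\cdot44$. ∎

*Proof of Theorem 2.3.*

**Step 1: Nonexpansiveness.** The map $V$ vanishes on $\{p=0\}$. So $\mathcal G$ fixes this set, and $\dot V=0$ almost everywhere on its intersection with a line. Integrating Lemma A.1 along segments shows that $\mathcal G$ is nonexpansive.

**Step 2: Dependence on the input.** By (A3), $p\le\|R(0,x)\|+\|z\|=O(1+\|z\|)$. The quantities $R$, $p$ and $r$ are $O(1+\|z\|)$-Lipschitz in $x$, and by (8) so is each $\psi(p,r_i)$. The factors $L$ and $B_i$ are bounded and Lipschitz. This gives Definition 2.1(1).

**Step 3: Locally uniform contraction.** Work in a bounded neighborhood where (B1)–(B3) hold, and let $|h_i|\le H$ there. By (B1), $p$ vanishes at only one state.

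If $0<p<1/C$, then (B1) gives $a\ge\|u\|/C$.

If $p\ge1/C$, then (B2) gives $|r_i|\le C(1+p)+H\le C'p$, where $C'=C^2+C+CH$. Hence $\theta_i\ge1/(2+C')$, and (B3) gives
$$s\ge\frac{\|u\|}{C(2+C')\sqrt m}.$$

In both cases $a^2+s^2\ge\delta\|u\|^2$, with $\delta>0$ uniform on the neighborhood. Lemma A.1 then gives $\operatorname{Lip}(\mathcal G(\cdot,x))\le1-\delta/32$.

**Step 4: A continuous modulus.** The function $\varepsilon(x)=\min\{\frac12,1-\operatorname{Lip}(\mathcal G(\cdot,x))\}$ is locally bounded away from zero. Therefore
$$\tilde\varepsilon(x)=\inf_{x'\in\mathbb X}\big(\varepsilon(x')+\|x-x'\|\big)$$
is positive, $1$-Lipschitz, and at most $\varepsilon(x)$. Take $\mu=1-\tilde\varepsilon$. ∎

### A.2. Proof of necessity

*Proof of Theorem 2.4.* Suppose a wrapper succeeds for every such $R$. Run it from the states $(0,0)$ and $(0,1)$, answering every query with $(\frac12,0)$. Let $g,g'$ be the outputs and let $Q$ be the finite set of queries. Choose $D$ with $w_1+D\ge2$ for all $w\in Q$.

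For $\tau\in\mathbb R$, put $z_\tau=(-D,\tau)$. Choose $\epsilon\in(0,1)$ and $\rho\ge1$ such that $\epsilon|w_2-\tau|\le1$ and $\|w-z_\tau\|\le\rho$ for all $w\in Q$. Let $S$ be the rhombus $\{|u_1|+|u_2|/\epsilon\le1\}$, and let $\mathbb B$ be the ball of radius $\rho$ about $0$. Define
$$R(z)=\tfrac12P_S(v)+\tfrac12\big(v-P_{\mathbb B}(v)\big),\qquad v=z-z_\tau.$$
This is an average of firmly nonexpansive maps, so (A1) holds with $L=I$.

For $v\in S$ we have $R=v/2$. The two summands of $R$ always have a nonnegative inner product. Hence $\|R\|\ge\epsilon/4$ for $v\notin S$, and $\|R\|\ge(\|v\|-\rho)/2$ everywhere. So $z_\tau$ is a zero, and (B1) and (B2) hold.

For $z\in Q$ we have $v_1-1\ge\epsilon|v_2|$, which implies $P_S(v)=(1,0)$. Thus $R=(\frac12,0)$ on $Q$, and the wrapper returns the same $g,g'$ for this $R$.

Consequently, $\|g-z_\tau\|\le\|z_\tau\|$ and $\|g'-z_\tau\|\le\|(0,1)-z_\tau\|$ for every $\tau$. Squaring and letting $\tau\to\pm\infty$ gives $g_2=0$ and $g'_2=1$. So $\|g-g'\|\ge1$, which contradicts contraction. ∎

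### A.3. Proofs of the positive results for linear inequalities

**Lemma A.2.** *Suppose $Bz\le h$ has a unique solution $z_*$ and sharpness $\sigma$. At a state with $p>0$, let $I=\{i:\theta_i\ge\sigma/5\}$. Then, for every $u$ and $v=Bu$,*
$$\sum_{i\in I}\theta_i^2v_i^2\ge\frac{\sigma^2}{9}\|u\|^2.$$

*Proof.* By homogeneity, assume $\|u\|=3p/\sigma$. Put $\beta_i=|v_i|/(2p-r_i)$. The claim becomes $\sum_{i\in I}\beta_i^2\ge1$. Suppose it fails.

For $i\in I$ we then have $\beta_i<1$, and so
$$r_i\pm v_i\le(1-\beta_i)r_i+2p\beta_i\le(r_i)_++2p\beta_i.$$
For $i\notin I$ we have $r_i<2p-5p/\sigma\le-3p/\sigma\le-|v_i|$, so $r_i\pm v_i<0$.

Hence $p(z\pm u)<3p$. Both points $z\pm u$ therefore lie at distance less than $3p/\sigma=\|u\|$ from $z_*$. This is impossible, because they are $2\|u\|$ apart. ∎

*Proof of Theorem 2.6(1).* Admissibility follows from Theorem 2.3. Lemma A.2 gives $s^2\ge\sigma^2\|u\|^2/(9m)$. By Lemma A.1,
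$$\operatorname{Lip}(\mathcal G_{\phi^\circ})^2\le1-\frac{\sigma^2}{144m},$$
which gives the stated gap.

For (3), we may assume $p>0$. We use $\phi^\circ\ge0$, $Bz_*\le h$, and $r_i/(2p-r_i)\ge-1$. These give
$$\langle B^\top\phi^\circ(r),z-z_*\rangle\ge\langle\phi^\circ(r),r\rangle\ge\tfrac38p^2,\qquad \|\phi^\circ(r)\|\le\tfrac58p.$$
Now expand the square and use $\frac34-\frac{25}{64}\ge\frac13$. ∎

*Proof of Theorem 2.7(1).* Nonnegativity and the description of the zero set are immediate from (4).

**Step 1: Derivatives.** For $t\ge1$, let $\ell=1+\ln t$ and $g(t)=1/(30\ell)$. Then
$$W:=t^2g''=\frac{\ell^{-2}+2\ell^{-3}}{30}\le\frac1{10},\qquad t|g'|=\frac{\ell^{-2}}{30}\le\min\Big(W,\frac1{30}\Big).$$
For scalar arguments $(p,r)$, put $\Psi(p,r)=p^2g(t)$ with $t=2-r/p$. Then $\Phi=\frac12p^2+\frac1m\sum_i\Psi(p,r_i)$. With $\kappa=2-t$, so that $|\kappa|\le t$, we have
$$\Psi_r=-pg',\qquad \Psi_p=p(2g+\kappa g'),$$
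$$\Psi_{rr}=g'',\qquad \Psi_{pr}=-g'-\kappa g'',\qquad \Psi_{pp}=2g+2\kappa g'+\kappa^2g''.$$
Consequently,
$$|\Psi_r|\le\tfrac p{30},\qquad|\Psi_p|\le\tfrac p{10},\qquad -\tfrac1{15}\le\Psi_{pp}\le\tfrac7{30},\qquad \Psi_{pr}^2\le4Wg''\le\tfrac25g''.$$
The function $p$ is $C^1$ where it is positive, and $\Phi=O(p^2)$, $\nabla\Phi=O(p)$. So $\Phi$ is $C^1$ everywhere.

**Step 2: Curvature along lines.** A line splits into finitely many intervals on which the signs of the $r_i$ are constant. On each interval, either $p\equiv0$ and $E\equiv0$, or $E$ is smooth. In the second case $\ddot p\ge0$, $\dot p^2+p\ddot p\le\|v\|^2$, and
$$\ddot E=\dot p^2+p\ddot p+\frac1m\sum_i\big(\Psi_p\ddot p+\Psi_{pp}\dot p^2+2\Psi_{pr}\dot p\,v_i+g''(t_i)v_i^2\big).$$
By Step 1, $|2\Psi_{pr}\dot p\,v_i|\le\frac45\dot p^2+\frac12g''(t_i)v_i^2$. Therefore
$$\frac1{2m}\sum_ig''(t_i)v_i^2\le\ddot E\le\Big(\frac{61}{30}+\frac3{20}\Big)\|v\|^2\le3\|u\|^2.$$
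This proves convexity and the Lipschitz bound on $\nabla E$.

**Step 3: Strong convexity.** Suppose the solution is unique, so that $p$ vanishes at only one state. We have $t_i=1/\theta_i$. For $i\in I$, this gives $t_i\le5/\sigma$, and hence
$$g''(t_i)\ge\frac{\theta_i^2}{30\ln^2(14/\sigma)}.$$
Step 2 and Lemma A.2 give the stated modulus. ∎

### A.4. Proofs of the lower bounds

*Proof of Theorems 2.6(2) and 2.7(2).* Let $\phi$ be admissible.

**Step 1: A bound on the total force of satisfied inequalities.** Consider $r=(t,-t,-a)$ with $t>0$ and $a=(a_3,\dots,a_m)\ge0$. Put $f=\phi_1(r)-\phi_2(r)$.

Given $a'\ge0$, let $r'=(0,0,-a')$ and $w=r-r'$. The one-variable system with $B=w/\|w\|$ and $h=-r'$ has the unique solution $0$. At the state $\|w\|$ we have $Bz-h=r$. Admissibility gives $|\mathcal G_\phi(\|w\|)|\le\|w\|$, that is,
$$0\le tf+\sum_{i\ge3}(a_i'-a_i)\phi_i(r)\le2\|w\|^2.$$
Take $a'=a$, then let a single $a_i'\to\infty$, then take $a'=0$. This yields
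$$0\le f\le4t,\qquad \phi_i(r)\ge0\ \ (i\ge3),\qquad \sum_{i\ge3}a_i\phi_i(r)\le4t^2.\tag{9}$$

**Step 2: Finding a weak pair.** Group the coordinates $3,\dots,m$ into $k=\lfloor m/2\rfloor-1\ge m/5$ pairs, possibly with one coordinate left over. For $\epsilon\in\{\pm1\}^k$, let $a^\epsilon$ equal $(2+\epsilon_j,2-\epsilon_j)$ on pair $j$, and $1$ on the leftover coordinate.

For $D>0$, put $r^\epsilon=(1,-1,-Da^\epsilon)$. Averaging over uniform $\epsilon$, define
$$\beta(D)=\mathbb E\sum_{i\ge3}Da_i^\epsilon\,\phi_i(r^\epsilon).$$
By (9), $0\le\beta(D)\le4$.

Let $S_j(\epsilon)$ be the sum of the two entries of $\phi(r^\epsilon)$ in pair $j$. Since every $a_i^\epsilon\ge1$, we have $\mathbb E\sum_jS_j\le\beta(D)/D$. So there are an index $j$, and sign vectors $\epsilon,\epsilon'$ differing only at $j$, with
$$S_j(\epsilon)+S_j(\epsilon')\le\frac{2\beta(D)}{kD}.$$

**Step 3: A hard system.** Take $D=1/(12\sigma)\ge\frac12$. Define a system in two unknowns by specifying $Bz-h$. Its first two entries are $\pm z_1/(4D)$. Its entries in pair $j$ are $-(z_1\pm z_2)/2$. Every other entry is the constant $-Da_i^\epsilon$.

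The two columns of $B$ are orthogonal and have norm at most $1$. The point $0$ is feasible. For every $z$,
$$|z_1|\le4Dp,\qquad |z_2|\le|z_1|+2p\le8Dp.$$
So $0$ is the unique solution, and the sharpness is at least $\sigma$.

At the states $(4D,\pm2D)$, the vector $Bz-h$ takes the values $r^\epsilon$ and $r^{\epsilon'}$. The operator changes their second coordinates by at most $S_j(\epsilon)/2$ and $S_j(\epsilon')/2$. The states are $4D$ apart, and their images are at least $4D-\beta(D)/(kD)$ apart. Therefore
$$\gamma_\phi(\sigma)\le\frac{\beta(D)}{4kD^2}\le\frac{180\,\sigma^2}{m}\,\beta\Big(\frac1{12\sigma}\Big).\tag{10}$$
Since $\beta\le4$, this proves Theorem 2.6(2).

**Step 4: Gradient activations.** Let $\phi=\nabla U$ with $U\in C^1$. Letting $t\to0$ in (9) shows that $U(0,0,-a)$ equals a constant $U_0$ for $a>0$. Integrating $0\le f\le4t$ gives
$$0\le U(1,-1,-a)-U_0\le2.$$
The function $D\mapsto\mathbb E\,U(1,-1,-Da^\epsilon)$ has derivative $-\beta(D)/D$. Hence $\int_0^\infty\beta(D)\,dD/D\le2$. Dividing (10) by $\sigma^3$ and integrating proves Theorem 2.7(2). ∎

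## Appendix B. Proofs regarding linear programming

*Proof of Theorem 3.1.* The matrix $[B_0\ h_0]$ is affine in $x$. Dividing it by $\nu$ is the projection onto the Frobenius unit ball. So $B$ and $h$ are bounded and Lipschitz in $x$, and Assumption 2.2 holds. Theorem 2.3 gives nonexpansiveness and Definition 2.1(1). Inequality (3) and Hoffman's bound give the remaining claims about general solvable LPs.

We next show that on $\mathbb X_{\rm sub}$ the solution of (5) is unique and the sharpness is locally bounded away from zero. Theorem 2.6(1), Theorem 2.7(1) and Step 4 of Appendix A.1 then finish the proof.

Near a point of $\mathbb X_{\rm sub}$, the same basis $J$ is optimal. Let $(y_*,\lambda_*)$ be its basic solution and let $s_*=c-A^\top\lambda_*$. On a small neighborhood, $A_J^{-1}$, $\nu$ and these vectors are bounded. The entries of $(y_*)_J$ and $(s_*)_{J^c}$ are at least some $\delta>0$ there.

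For any state, put $s=c-A^\top\lambda$ and $P=\nu p$. Each of $\|Ay-b\|$, $\|y_-\|$, $\|s_-\|$ and $c^\top y-b^\top\lambda$ is at most $P$. Since $c^\top y_*=b^\top\lambda_*$,
$$c^\top y-b^\top\lambda=s_*^\top y+y_*^\top s+\lambda_*^\top(Ay-b).$$
Using $|y|=y+2y_-$ and $|s|=s+2s_-$, we obtain
$$\delta\big(\|y_{J^c}\|_1+\|s_J\|_1\big)\le s_*^\top|y|+y_*^\top|s|\le\big(1+\|\lambda_*\|+2\|s_*\|+2\|y_*\|\big)P.$$
Finally,
$$y_J-(y_*)_J=A_J^{-1}(Ay-b-A_{J^c}y_{J^c}),\qquad \lambda-\lambda_*=-A_J^{-\top}s_J.$$
Hence $\|z-z_*\|\le Cp$, with $C$ uniform on the neighborhood. ∎

*Proof of Theorem 3.2.* Put $k=\ell+1$. Use nonnegative variables $y_\alpha,y_\beta,y_1,\dots,y_k$ and the constraints
$$y_\alpha+y_\beta+y_1=1,\qquad y_{j+1}-y_j=1\quad(1\le j<k).$$
Describe an instance by its costs $(c_\alpha,c_\beta,c_k)$; all other costs are zero. Let $\delta>0$.

The instance $(0,\delta,1)$ lies in $\mathbb X_{\rm sub}$, with basis $\{\alpha,2,\dots,k\}$. Its solution $z^\alpha$ is
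$$y_\alpha=1,\qquad y_\beta=0,\qquad y_j=j-1,\qquad \lambda=(0,1,\dots,1),$$
which does not depend on $\delta$. Symmetrically, $(\delta,0,1)$ has a solution $z^\beta$, which differs from $z^\alpha$ only at the nodes $\alpha$ and $\beta$.

The instances $(0,\delta,-1)$, $(\delta,0,-1)$ and $x=(0,0,-1)$ also lie in $\mathbb X_{\rm sub}$, with basis $\{1,\dots,k\}$.

Call a node *near* if it is within distance $\ell$ of $\{\alpha,\beta\}$. The node $y_k$ is at distance $2k>2\ell$ from this set, so the output at a near node does not depend on $c_k$. Change $c_k$ from $1$ to $-1$ and let $\delta\to0$. By continuity, $\mathcal G(z^\alpha,x)=z^\alpha$ and $\mathcal G(z^\beta,x)=z^\beta$ at all near nodes.

At every other node the two outputs agree, by locality. Therefore
$$\mathcal G(z^\alpha,x)-\mathcal G(z^\beta,x)=z^\alpha-z^\beta\ne0,$$
which rules out contraction in any norm. ∎

## Appendix C. Proofs regarding conic programs and nonexpansive blocks

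*Proof of Theorem 3.3.* Regular operators have locally Lipschitz fixed-point maps [1, Theorem 2.5], which gives the converse.

For the direct statement, the normalization is $1$-Lipschitz and maps $\mathbb X_{\rm st}$ into itself. We may therefore assume $\|M\|,\|q\|\le1$.

**Step 1: Assumption 2.2.** Put $\hat z=z-e$ and $\hat w=Mz+q-e$. Moreau's decomposition gives
$$\hat z\in K,\qquad \hat w\in K^*,\qquad \hat z^\top\hat w=0.\tag{11}$$
Write $\Delta$ for differences between two states. By (11), $\langle\Delta\hat z,\Delta\hat w\rangle\le0$. Expanding,
$$\langle\Delta e,(I+M)\Delta z\rangle\ge\|\Delta e\|^2+\langle\Delta z,M\Delta z\rangle\ge\|\Delta e\|^2.$$
Together with the firm nonexpansiveness of $t\mapsto t_+$, this proves (A1).

By (11), $-f_i^\top z\le\|e\|$ and $-g_j^\top(Mz+q)\le\|e\|$, so (A2) holds. The norm bounds and (A3) follow directly from the formulas.

A solution of (6) has $e=0$ and $q^\top z=-z^\top Mz\le0$, so it is a zero of $R$.

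Now fix $x_0=(M_0,q_0)\in\mathbb X_{\rm st}$. Let the solution of $(M_0,q')$ be unique and $\Lambda$-Lipschitz for $\|q'-q_0\|\le\rho$.

**Step 2: No recession direction.** We claim that no unit vector $u$ satisfies
$$u\in K,\qquad M_0u\in K^*,\qquad u^\top M_0u=0,\qquad q_0^\top u\le0.\tag{12}$$
Otherwise, $M_0+M_0^\top\succeq0$ gives $M_0^\top u=-M_0u$. If $z$ solves $(M_0,q_0-\rho u)$, then
$$0\le u^\top(M_0z+q_0-\rho u)=-(M_0u)^\top z+q_0^\top u-\rho<0,$$
a contradiction.

**Step 3: Conditions (B2) and (B3).** If (B2) fails near $x_0$, there are $x_j\to x_0$ and $z_j$ with $\|z_j\|>j(1+p(z_j,x_j))$. A limit point $u$ of $z_j/\|z_j\|$ satisfies $u=P_K(u-M_0u)$ and $q_0^\top u\le0$. This is (12), which is impossible.

If $B(x_0)u=0$ for a unit vector $u$, then $u\perp K^*$, $M_0u\perp K$ and $q_0^\top u=0$. So $u\in K$ and $M_0u\in K^*$, and (12) holds again. Thus $B(x_0)$ is injective, and (B3) holds nearby by continuity.

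**Step 4: Condition (B1).** By (11), $\hat z$ solves the problem $(M_0,\tilde q)$ with
$$\tilde q=q+(M-M_0)z+(M_0-I)e.$$
If $x$ is close to $x_0$ and $p(z)$ is small, then $z$ is bounded by (B2), and so $\|\tilde q-q_0\|\le\rho$. For two such states,
$$\|\Delta z\|\le\|\Delta e\|+\Lambda\big(\|M-M_0\|\,\|\Delta z\|+2\|\Delta e\|\big).$$
When $\Lambda\|M-M_0\|\le\frac12$, this gives $\|\Delta z\|\le6(1+2\Lambda)\|\Delta R\|$. Theorem 2.3 now applies. ∎

*Proof of Corollary 3.4.* Take $R=(z-T)/2$, $L=I$ and $r=-z/2$. Then (1) becomes (7). Nonexpansiveness of $T$ gives (A1), and $T\ge0$ gives (A2). Conditions (A3) and (B3) are immediate, and $\|z\|\le2p+\sqrt N$ gives (B2).

For (B1), fix $x_0\in\mathbb X$ and a fixed point $z_0$ at which $I-D_zT$ is invertible. The fixed-point set of a nonexpansive map is convex, and $z_0$ is isolated in it. So $z_0$ is the only fixed point.

By continuity of $D_zT$, there is a ball about $z_0$ on which $\|\Delta R\|\ge c\|\Delta z\|$, with $c>0$ uniform for $x$ near $x_0$. Outside that ball, $p$ is bounded away from zero uniformly for $x$ near $x_0$, by (B2) and compactness. This proves (B1), and Theorem 2.3 applies. ∎

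## Appendix D. Related work in more detail

**Reformulations of LP.** Minimizing the squared violation of the optimality conditions gives quadratic growth and linear convergence [5], but in general not strong convexity. The convex merit function of [9] is twice differentiable, but its Hessian can be singular, including at the solution. Exact regularization [10] gives a strongly convex objective, but keeps the constraints and needs a parameter below an instance-dependent threshold. The energy (4) is unconstrained, smooth, exact and parameter-free, and it is strongly convex whenever the solution is unique.

**Contraction by design.** Converses to Banach's theorem [13] obtain a contraction by changing the metric. We keep the Euclidean metric and change the operator. Following [1], the architecture in [11] guarantees contraction with input-dependent weights, and [12] stabilizes reconstruction operators with a contractive anchor. These works design or stabilize learned operators, whereas ours must reproduce a prescribed solution map exactly.

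**Borrowed ideas.** The direction $(I+M^\top)e$ and the inequality behind (A1) in Appendix C come from He's projection–contraction method [14]. Lemma A.2 is a variant of the Dikin ellipsoid argument [15]. Multiplying an optimality measure by a barrier to gain convexity goes back to Iri and Imai [16]. Weighting a regularizer by the squared residual is familiar from Levenberg–Marquardt methods [17]. The proof of Theorem 3.2 uses the standard indistinguishability technique of distributed computing.
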